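# Tight Composition Theorem for average leakage in adaptive streaming CW-privacy

Claude

*Autonomous unpublished manuscript*

## 1 Describe Privacy by Average Regions and Leakage

This section sets up two measures of the privacy of an average row, first for Differential Privacy (DP) and then for the Coupled-Worlds Privacy (CW-P) of Bassily, Groce, Katz and Smith [2]. All alphabets are finite and information is in nats. The letter $C$ denotes a large enough absolute constant, and implied constants are also absolute.

We use these measures to answer the question behind [1]: how much does a stream of CW-private releases on overlapping windows reveal? Suppose that rows are i.i.d., that $b$ rows are replaced per step, and that each row stays for $k$ steps. Suppose that each release is pure $\epsilon$-private when $m<b$ of the oldest rows are unknown. The mechanisms may be chosen adaptively, for any number of steps. Put $\Lambda=k\epsilon m/(b-m)$. We prove that the information revealed about a row's secret bit, averaged over the rows that do not serve as noise, is at most a constant times

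$$\Psi_k(\Lambda)=\min\left\{1,\ \Lambda+k\epsilon^2+\frac{k^2\epsilon^2}{\ln(2+k^2\epsilon^2/\Lambda)}\right\}.$$

For $k\ge2$, $\epsilon\le1$ and $m\ge C\epsilon^{-1}\ln(2k/\epsilon)$, this is tight in the worst case (Theorem 3). The bound does not grow with time. However, the rate $k\epsilon^2$ of advanced composition [3] is lost: only a logarithm is saved over the rate $k^2\epsilon^2$ of basic composition. We derive this from the same law for pure DP mechanisms whose noise is slightly dependent (Theorem 2).

### 1.1 Case of DP with dependent noise

Let $S=(S_1,\dots,S_N)$ be independent uniform bits, one secret per row. As in [5], $S_j$ can select between two candidate values of row $j$. Let $Y$ be everything the adversary sees.

**Definition 1.** *The leakage of $Y$ is $\iota=\frac1N\sum_j I(S_j;Y)$. The average region of $Y$ is the set of points*

$$(p_x,p_y)=\frac1N\sum_j\big(Pr[Y\in A_j\mid S_j=0],\ Pr[Y\notin A_j\mid S_j=1]\big),$$

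*over all choices of tests $A_1,\dots,A_N$.*

By Pinsker's inequality, guessing the secrets with average success $\frac12+\beta$ requires $\iota\ge2\beta^2$.

A *randomized response* reports a bit correctly with probability $e^\epsilon/(1+e^\epsilon)$. Let $R_k(\epsilon)$ be the convex set of points lying coordinatewise above the error pair of some randomized test based on $k$ independent randomized responses. Kairouz, Oh and Viswanath [4] showed that this is the exact region for $k$ adaptive $\epsilon$-DP mechanisms with independent noise. We measure the failure of independence as follows.

**Definition 2.** *Let $Y=(Y_0,Y_1,\dots,Y_k)$, with $Y_0$ independent of $S$. We call $Y$ a $(k,\epsilon,L)$-composition if there are kernels $K_i(y_i\mid S,y_{<i})$, each $\epsilon$-DP in $S$ for every history $y_{<i}$, such that*

$$E\ln\frac{P(Y_1,\dots,Y_k\mid S,Y_0)}{\prod_i K_i(Y_i\mid S,Y_{<i})}\le L .$$

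*The left side is called the defect.*

The defect equals $\sum_iD_i$, where $D_i=E\,\mathrm{KL}\big(P(Y_i\mid S,Y_{<i})\,\|\,K_i\big)\ge0$. Here are three examples.

1. An $\ell$-bit non-private *hint*, such as an exact statistic, is published in some round. The defect is at most $\ell\ln2$, since $K_i$ can output uniform bits in its place.
2. One of $2^\ell$ runs of an ordinary composition is selected non-privately and published. The defect is at most $\ell\ln 2$.
3. The $k$ mechanisms are each $\epsilon$-DP but share a uniform $\ell$-bit seed. The defect is at most $(k-1)\ell\ln2$.

Dwork et al. [6] bound the information in one $\epsilon$-DP release by $O(\epsilon^2N)$ for independent rows, and by $\epsilon N$ in general. After a hint the rows are dependent, so their bounds, applied round by round, give $L+k\epsilon N$. Rogers, Roth, Smith and Thakkar [7] showed that a short hint followed by one $(\epsilon,\delta)$-DP release can reveal the whole database. For this reason we treat $\delta=0$.

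### 1.2 Case of CW-P

Write a database as $(H,z)$, where $H$ consists of random *hidden* rows and $z$ lists the other rows.

**Definition 3.** *$M$ is $\epsilon$-private with hidden rows $H$ if the kernel $K(y\mid z)=E_H\,Pr[M(H,z)=y]$ is $\epsilon$-DP in $z$.*

Up to a factor of two in $\epsilon$, this is pure CW-P for each row of $z$, with the rest of $z$ as auxiliary information. Indeed, Definition 3 gives $(\epsilon,0)$-CW-P when $alt$ overwrites the row. Conversely, $(\epsilon,0)$-CW-P gives Definition 3 with $2\epsilon$, by comparing two values of the row with the same scrubbed database.

Bhaskar et al. [8] introduced the use of fresh rows for composing noiseless queries. Breutigam and Reischuk [9] compose queries on disjoint random parts of a database. The manuscript [1] runs one fixed mechanism on $t$ overlapping windows, with the whole oldest block hidden. It assumes a further bound $e^\gamma$ on probability ratios between any two values of the auxiliary information, and obtains the parameter $\epsilon_{max}+(t-1)\gamma$. We drop that assumption, allow adaptivity and remove the dependence on $t$. In exchange we take $m<b$ and average over rows. Section 3 shows that averaging cannot be avoided in this generality.

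## 2 Composition Theorem of DP with dependent noise

**Problem setting**

Let $Y$ be a $(k,\epsilon,L)$-composition on $N$ secrets, with $L>0$. In this section $\Lambda=L/N$.

**Notations and definitions**

For $U\subseteq[N]$, imagine that all secrets outside $U$ are given to the adversary. Let

$$F_i(U)=I(S_U;Y_{\le i}\mid S_{U^c}),\qquad T_i(U)=\sum_{j\in U}H(S_j\mid Y_{\le i},S_{U^c})-H(S_U\mid Y_{\le i},S_{U^c}).$$

Thus $T_i(U)$ is the expected divergence of the posterior on $U$ from the product of its marginals. For $s\ge0$, let $U_s$ contain each index with probability $e^{-s}$, independently of everything else. Put

$$G_i(s)=\frac{e^s}{N}\,E\,F_i(U_s).$$

Then $0\le G_i\le\ln2$ and $G_0=0$. Since the secrets are independent, $\iota\le I(S;Y)/N=G_k(0)$. Revealing random coordinates to control correlations is the idea of the pinning lemma [10, 11]. Here the revealed fraction will change from round to round.

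For $p\in[0,1]$, let $J(p)$ be the interval of probabilities whose odds are within a factor $e^\epsilon$ of the odds of $p$.

### 2.1 Upper bounds

The first lemma treats one round. It adapts arguments of [6, 12] to a prior that is not a product.

**Lemma 1.** *Let $\xi$ have law $\mu$ on $\{0,1\}^d$, let $\pi$ be the product of its marginals, and let $T=\mathrm{KL}(\mu\|\pi)$. Let $\eta$ be an output with $E\,\mathrm{KL}(P(\eta\mid\xi)\|K(\cdot\mid\xi))=D<\infty$ for some $\epsilon$-DP kernel $K$.*

*(a) For every $\lambda>0$,*
$$I(\xi;\eta)\le\lambda T+(1+\lambda)D+(1+1/\lambda)\,d\epsilon^2/8 .$$

*(b) With $p_j=Pr[\xi_j=1]$ and $p_j'=Pr[\xi_j=1\mid\eta]$,*
$$\sum_jE\,\mathrm{dist}(p_j',J(p_j))^2\le(T+D)/2 .$$

*Proof.* Discard outputs that $K$ never produces. Let $f_y=\ln K(y\mid\cdot)$ and $\psi_y(\gamma)=\ln E_\pi e^{\gamma f_y}$, and let $\nu_{y,\gamma}=\pi e^{\gamma f_y-\psi_y(\gamma)}$. Write $\mu_y$ for the true posterior of $\xi$.

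Since $\pi$ is a product, the law of $\xi_j$ given $\xi_{<j}$ under $\nu_{y,\gamma}$ has a density $e^g$ with respect to $\pi_j$, where $g$ has oscillation at most $\gamma\epsilon$. Under this law $Ee^{-g}=1$, so Hoeffding's lemma gives $Eg\le\gamma^2\epsilon^2/8$. By the chain rule, as in Herbst's argument,

$$\frac{\partial}{\partial\gamma}\frac{\psi_y(\gamma)}{\gamma}=\frac{\mathrm{KL}(\nu_{y,\gamma}\|\pi)}{\gamma^2}\le\frac{d\epsilon^2}8 .$$

Write $I=I(\xi;\eta)$. The numbers $e^{\psi_y(1)}$ form a distribution on $y$, so $I\le D+E[f_\eta(\xi)-\psi_\eta(1)]$. The variational formula for divergence gives $\gamma E_{\mu_y}f_y\le\mathrm{KL}(\mu_y\|\pi)+\psi_y(\gamma)$. Also $E\,\mathrm{KL}(\mu_\eta\|\pi)=I+T$. Hence, for $\gamma>1$,

$$I\le D+\frac{I+T}{\gamma}+(\gamma-1)\frac{d\epsilon^2}8 .$$

Taking $\gamma=1+1/\lambda$ proves (a).

The law of $(\xi,\eta)$ has divergence $T+D$ from the law $\pi(\xi)K(\eta\mid\xi)$. So $E\,\mathrm{KL}(\mu_\eta\|\nu_{\eta,1})\le T+D$. Every probability $\nu_{y,1}(\xi_j=1\mid\xi_{<j})$ lies in $J(p_j)$. The chain rule, Pinsker's inequality and Jensen's inequality now give

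$$\mathrm{KL}(\mu_y\|\nu_{y,1})\ge2\sum_jE_{\mu_y}\mathrm{dist}\big(\mu_y(\xi_j=1\mid\xi_{<j}),J(p_j)\big)^2\ge2\sum_j\mathrm{dist}(p'_j,J(p_j))^2.\quad\blacksquare$$

**Lemma 2.** *$G_i'(s)=\frac{e^s}{N}E\,T_i(U_s)\ge0$.*

*Proof.* Let $\alpha=e^{-s}$ and $F(\alpha)=EF_i(U_s)$. For $j\in U$, the chain rule gives $F_i(U)-F_i(U\setminus j)=I(S_j;Y_{\le i}\mid S_{U^c})$. Differentiating in each inclusion probability, we get

$$\alpha F'(\alpha)=E\sum_{j\in U_s}I(S_j;Y_{\le i}\mid S_{U_s^c})=F(\alpha)-E\,T_i(U_s).$$

The last step uses the independence of the secrets. Finally, $G_i'(s)=(F-\alpha F')/(\alpha N)$. $\blacksquare$

Correlation lets a round leak more than $O(\epsilon^2)$ per row, but Lemma 2 says that correlation is the derivative of $G_i$. We can therefore pay for it with a small shift in $s$.

**Lemma 3.** *For every $\sigma>0$,*

$$\iota\le\frac{I(S;Y)}N\le\frac{\epsilon^2}{4}\Big(3k+\frac{k^2}{\sigma}\Big)+5e^\sigma\Lambda .$$

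*Proof.* Apply Lemma 1(a) with $\xi=S_U$ and $\eta=Y_i$, conditionally on $U$, $S_{U^c}$ and $Y_{<i}$. Averaging and using Lemma 2, we obtain

$$G_i(s)\le G_{i-1}(s)+\lambda G_{i-1}'(s)+\Big(1+\frac1\lambda\Big)\frac{\epsilon^2}8+(1+\lambda)\frac{e^sD_i}N. \tag{1}$$

Let $h=\sigma/k$ and $\lambda=(1-e^{-2h})/2$, so that $\lambda\le\frac12$ and $1/\lambda\le2+1/h$. Define

$$W_i(s)=\frac1{1+e^{2(s-(k-i)h)}},\qquad w_i=-W_i' .$$

With $v=e^{2(s-(k-i)h)}$, we have

$$W_{i-1}-W_i=\frac{2\lambda v}{(1+e^{-2h}v)(1+v)}\ge\frac{2\lambda v}{(1+v)^2}=\lambda w_i. \tag{2}$$

Put $\Phi_i=\int_0^\infty w_iG_i=W_i(0)G_i(0)+\int_0^\infty W_iG_i'$. Since $G_{i-1}$ and $G'_{i-1}$ are nonnegative, (2) yields

$$\int_0^\infty w_i\,(G_{i-1}+\lambda G'_{i-1})=W_i(0)G_{i-1}(0)+\int_0^\infty(W_i+\lambda w_i)G'_{i-1}\le\Phi_{i-1}.$$

The function $w_i$ is a logistic density on $\mathbb R$, and $\int_{\mathbb R}w_i(s)e^s\,ds=\frac\pi2e^{(k-i)h}$. Integrating (1) against $w_i$ and summing over $i$ gives

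$$\Phi_k\le\Big(3+\frac k\sigma\Big)\frac{k\epsilon^2}8+\frac{3\pi}4e^\sigma\Lambda .$$

The lemma follows from $\Phi_k\ge W_k(0)G_k(0)=G_k(0)/2$. $\blacksquare$

**Theorem 1.** *Let $Y$ be a $(k,\epsilon,L)$-composition with $\Lambda=L/N<1$, and let $\beta=5k/\sqrt{\ln(1/\Lambda)}$. For every $(p_x,p_y)$ in the average region of $Y$, the point $(p_x+\beta,p_y+\beta)$ lies in $R_k(\epsilon)$.*

*Proof.* Fix $\theta\in[0,1]$, and charge losses $\theta$ and $1-\theta$ for the two kinds of error. Let $\varphi_i(p)$ be the least expected loss from prior $p$ and $k-i$ randomized responses. It is a minimum of linear functions with values in $[0,1]$, so it is concave and 1-Lipschitz. The region $R_k(\epsilon)$ is the intersection over $\theta$ of the half-planes $\theta p_x+(1-\theta)p_y\ge2\varphi_0(\frac12)$.

The endpoints of $J(p)$ are the two posteriors after one randomized response. Let $\chi$ be the affine function that agrees with $\varphi_i$ at these endpoints, taken constant if they coincide. Then $\chi(p)=\varphi_{i-1}(p)$, and for every $p'$,

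$$\varphi_i(p')\ge\chi(p')-2\,\mathrm{dist}(p',J(p)). \tag{3}$$

Let $\sigma=\frac12\ln(1/\Lambda)$. By the mean value theorem, some $s\in[0,\sigma]$ has $\sum_{i<k}G_i'(s)\le k\ln2/\sigma$. Let $U=U_s$, and let $\langle\cdot\rangle=\frac{e^s}NE\sum_{j\in U}(\cdot)$, an average of total mass one. Given $U$ and $j\in U$, the posteriors $p_{j,i}=Pr[S_j=1\mid S_{U^c},Y_{\le i}]$ form a martingale starting at $\frac12$. Put $d_{j,i}=\mathrm{dist}(p_{j,i},J(p_{j,i-1}))$. By (3),

$$\langle\varphi_k(p_{j,k})\rangle\ge\varphi_0(\tfrac12)-2\sum_i\langle d_{j,i}\rangle .$$

By Lemma 1(b), Lemma 2 and Cauchy–Schwarz,

$$2\sum_i\langle d_{j,i}\rangle\le\sqrt{2k\Big(\frac{k\ln2}\sigma+\sqrt\Lambda\Big)}\le\frac\beta2,$$

where we used $\sqrt\Lambda\le1/\ln(1/\Lambda)$. Since $U$ is independent of $(S,Y)$, tests with error pair $(p_x,p_y)$ have loss $\frac12(\theta p_x+(1-\theta)p_y)$ under $\langle\cdot\rangle$. This loss is at least $\langle\varphi_k(p_{j,k})\rangle$, which proves the theorem. $\blacksquare$

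### 2.2 A matching attack

As in [7], a hint will make some function of the data stable. The function is the index of the random codeword closest to $S$. Such a winner is correlated with every row, as in lower bounds for private selection [13]. The attack rests on two further observations. A known prefix of the index makes the next bits cheap to release, so the prefix can grow geometrically. Moreover, many prefixes of different lengths can grow in the same round without splitting $\epsilon$.

We use two standard binomial estimates.

- **(B1)** For $1\le\kappa\le N$, the maximum of $2^\kappa$ independent $\mathrm{Bin}(N,\frac12)$ variables has mean $N/2+\Omega(\sqrt{\kappa N})$.
- **(B2)** If $r$ independent votes are each correct with probability $\frac12+\beta$, their majority, with random tie-breaking, is correct with probability $\frac12+\Omega(\min\{1,\beta\sqrt r\})$.

**Lemma 4.** *Let $0<a\le1/100$ and $\kappa=\lfloor a^2N\rfloor\ge1$. Let $A_\omega$, for $\omega\in\{0,1\}^\kappa$, be independent $\mathrm{Bin}(N,\frac12)$ variables. Let $\omega^*$ be the maximizer, with ties broken by a random order. For each $\ell\le\kappa$, except with probability $4e^{-\ell/3}$, every other $\omega$ with the same first $\ell$ bits as $\omega^*$ satisfies*

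$$A_\omega\le A_{\omega^*}-\frac{\ell}{300a}.$$

*Proof.* Let $p$ be the binomial pmf and $\tau(x)=\sum_{y\ge x}p(y)$. For $1\le y+1\le N/2+3aN$, we have $p(y+1)/p(y)\ge1-12a$. Take an integer $x\le N/2+2aN+1$. Since $a^2N\ge1$, each of the first $\lfloor1/(24a)\rfloor\ge1/(48a)$ terms of $\tau(x)$ is at least $p(x-1)/2$. Therefore

$$\tau(x-1)\le e^{96a}\tau(x). \tag{4}$$

Let $d=\lceil\ell/(300a)\rceil$, and call $\omega\neq\omega^*$ *close* if $A_\omega>A_{\omega^*}-d$. Let $A'$ be the maximum of $2^\kappa-1$ of the variables. The expected number of close indices is at most $2^\kappa E\,\tau(A'+1-d)$.

Note that $2^\kappa E\,\tau(A'+1)\le1$, since this is the probability of a unique maximum. By (4), the event $A'\le N/2+2aN$ therefore contributes at most $e^{96ad}$ to the expected number. By Hoeffding's inequality, its complement contributes at most $4^\kappa e^{-8a^2N}\le1$.

By symmetry, a close index shares its first $\ell$ bits with $\omega^*$ with probability at most $2^{-\ell}$. So the failure probability is at most $2^{-\ell}(e^{0.96+0.32\ell}+1)\le4e^{-\ell/3}$. $\blacksquare$

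**Lemma 5.** *Let $\epsilon\le1$, and let $L\ge Ck\ln(2k/\epsilon)$ be an integer. There is a protocol with leakage $\Omega(\Psi_k(L/N))$ that consists of $k$ adaptive $\epsilon$-DP rounds and a hint of at most $L$ bits. The hint is a function of $S$ and public coins $Y_0$, and is published together with round 1.*

*Proof.* Publishing $\min\{L,N\}$ secrets as the hint gives leakage $\Omega(\min\{1,\Lambda\})$. Randomized response on every secret in every round gives $\Omega(\min\{1,k\epsilon^2\})$, by (B2). Let $x=k^2\epsilon^2/\Lambda$ and $r=\lceil\log_2(2+x)\rceil$. These two protocols suffice unless $\Lambda\le1$, $x\ge1$ and $k\ge4r$, which we now assume. It remains to reach $\Omega(\min\{1,k^2\epsilon^2/r\})$.

*Parameters.* Put

$$g=\Big\lfloor\frac k{4r}\Big\rfloor,\quad a=\min\Big\{\frac1{100},\frac{\epsilon g}{3600}\Big\},\quad\kappa=\lfloor a^2N\rfloor,\quad u=\Big\lfloor\frac L{rg}\Big\rfloor,\quad\ell_v=2^vgu .$$

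Then $g\ge k/(8r)$ and $u\ge C\ln(2k/\epsilon)$. We have $\kappa\ge1$, because $N\ge L$ and $\epsilon^2g^2N\ge xL/(64r^2)=\Omega(L)$. Also

$$\ell_{2r}\ge4^rL/(2r)\ge2^rL\ge xL\ge\kappa .$$

*The hint.* The public coins contain $r$ independent codes, each with $2^\kappa$ uniform words of $\{0,1\}^N$ and a random tie-breaking order. Let $A^l_\omega$ count the agreements of $S$ with word $\omega$ of code $l$, and let $\omega_l^*$ be the maximizer. The hint gives the first $\min\{\kappa,\ell_0\}$ bits of each $\omega^*_l$. Its length is at most $r\ell_0\le L$.

*The rounds.* After round 1, run $3r$ phases of $g$ rounds each. This fits, since $3rg+1\le k$. In phase $p$, code $l$ has *level* $v=p-l$, and it is *active* if $0\le v<2r$. Each round extends the published prefix of every active code by $2^vu$ bits, or by as many bits as remain. A phase thus takes the prefix from length $\min\{\kappa,\ell_v\}$ to $\min\{\kappa,\ell_{v+1}\}$, and all indices are complete at the end.

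A candidate output $y$ lists one extension $y_l$ for each active code. Let $q_l(y_l)\le0$ be the maximum of $A^l_\omega$ over indices with the extended prefix, minus its maximum over indices with the current prefix. Put

$$q(y)=\min_lq_l(y_l).$$

Changing one secret changes $q$ by at most 2, however many codes are active. The round outputs $y$ with probability proportional to $e^{\epsilon q(y)/4}$. This is the exponential mechanism [14], and it is $\epsilon$-DP for every history.

*Correctness.* Except with probability $8re^{-u/3}$, the conclusion of Lemma 4 holds for all codes and all lengths $\ell_v\le\kappa$. Assume this, and assume that the prefixes published so far are correct. The correct $y$ then has weight 1.

Consider the wrong outputs whose highest wrong level is $v$. Active codes have distinct levels, so there are at most $2^{(1+2+\dots+2^v)u}\le4^{2^vu}$ such outputs. Each has weight at most

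$$\exp\Big(-\frac{\epsilon\ell_v}{1200a}\Big)\le\exp(-3\cdot2^vu).$$

So the round errs with probability at most $\sum_ve^{-2^vu}\le2e^{-u}$. All $r$ winners are therefore found, except with probability $4ke^{-u/3}$.

*Leakage.* Fix a row $j$. By (B1) and symmetry among the coordinates, each winning word agrees with $S_j$ with probability $\frac12+\Omega(a)$. These events are independent across codes. By (B2), the majority of the true winners guesses $S_j$ with advantage $\Omega(\min\{1,a\sqrt r\})$, which is $\Omega(\epsilon)$. For $C$ large, the failure probability is less than half of this advantage. Hence

$$\iota=\Omega(\min\{1,a^2r\})=\Omega(\min\{1,k^2\epsilon^2/r\}).\quad\blacksquare$$

**Theorem 2.** *Every $(k,\epsilon,L)$-composition on $N$ independent uniform secrets has leakage at most $16\,\Psi_k(L/N)$. If $\epsilon\le1$ and $L\ge Ck\ln(2k/\epsilon)$, some such composition has leakage $\Omega(\Psi_k(L/N))$.*

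*Proof.* Let $x=k^2\epsilon^2/\Lambda$, and take $\sigma=\frac12\ln(2+x)$ in Lemma 3. The last term there becomes $5\Lambda\sqrt{2+x}$. This is at most $9\Lambda$ if $x\le1$, and at most $15k^2\epsilon^2/\ln(2+x)$ otherwise. Together with $\iota\le\ln2$, this proves the upper bound. The lower bound is Lemma 5 with a hint of $\lfloor L\rfloor$ bits. $\blacksquare$

For example, let $\epsilon=k^{-3/4}$ and $N=k^{100}$. Ordinary composition leaks $O(k^{-1/2})$ per row. After a hint of only $O(k\ln k)$ bits, $k$ such rounds can leak a constant amount per row.

## 3 Composition Theorem of CW-P in the adaptive streaming setting

**Problem setting**

The stream consists of blocks $B_1,\dots,B_{t+k-1}$ of $b$ rows each. At step $i\le t$, the database is $X_i=(B_i,\dots,B_{i+k-1})$. In the notation of [1], $k=1/c$ and $b=cn$. An analyst with coins $Y_0$ chooses a mechanism $M_i$ as a function of $Y_{<i}$ and receives $Y_i=M_i(X_i)$. A mechanism may be deterministic or may use fresh coins.

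**Notations and definitions**

Each row is a pair $(S,Z)$ of a secret bit and other data. The first $m$ rows of $B_i$, where $1\le m<b$, are denoted by $H_i$. The remaining rows are *ordinary*, and $V$ denotes all ordinary rows of the stream. The adversary sees all the $Y_i$ and the $Z$-part of every ordinary row. Leakage and average region are taken over the secrets of the ordinary rows. In this section $\Lambda=k\epsilon m/(b-m)$.

**Assumptions**

1. The rows are i.i.d. In each row, $S$ is uniform and independent of $Z$.
2. For every history, $M_i$ is $\epsilon$-private with hidden rows $H_i$.

**Additional notations.** Let $K_i$ be the kernel of $M_i$ from Definition 3. It depends on $H_{i+1},\dots,H_{i+k-1}$, which are the noise of later steps. Let $K_i^\circ$ be $K_i$ with these rows set to a fixed value. Put $D_i=E\,\mathrm{KL}(P(Y_i\mid V,Y_{<i})\|K_i^\circ)$.

**Lemma 6.** *$\sum_iD_i\le tkm\epsilon$.*

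*Proof.* Fix $V$, $Y_0$ and a transcript. This fixes all the mechanisms, and the probability of the transcript is $E_H\prod_iPr[M_i(X_i)=y_i]$. Only the first factor involves $H_1$. Averaging over $H_1$ turns that factor into $K_1$, and $K_1\le e^{(k-1)m\epsilon}K_1^\circ$ by group privacy. After this replacement, only the second factor involves $H_2$. Continuing in this way bounds the probability by $e^{t(k-1)m\epsilon}\prod_iK_i^\circ$. Now take logarithms and expectations. $\blacksquare$

A row can keep leaking after it leaves the database. The next lemma charges all of that later leakage to the defect.

**Lemma 7.** *Let $(w,d)$ be $(1,k)$ or $(k,2)$. Divide the stream into groups of $w$ consecutive blocks, padding the last group with unread blocks, and choose a group uniformly. Then the adversary's view is a function of a $(dw,\epsilon,2d\Lambda N)$-composition on the $N=w(b-m)$ ordinary secrets of that group.*

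*Proof.* Let outputs at steps outside $1,\dots,t$ be constant, and append unread blocks as needed. Assign to group $g$ the $dw$ steps ending at step $gw$. Fix a residue class of groups modulo $d$. Their intervals are consecutive and disjoint. Since $dw\ge k+w-1$, a window in the interval of one group meets no other group of the class.

Let $S^1,S^2,\dots$ be the secret vectors of the groups in the class, and let $Y^1,Y^2,\dots$ be the outputs in their intervals. Let $\Delta_l$ be the sum of the $D_i$ over the $l$th interval. Let $O$ consist of the analyst's coins and all of $V$ except these secrets. Put $O_l=(O,S^{<l},Y^{<l})$.

Then $S^l$ is independent of $O_l$, and $S^{>l}$ is independent of $(O_l,S^l,Y^l)$. So $(O_l,Y^l)$ is a $(dw,\epsilon,\Delta_l)$-composition on $S^l$, with kernels $K_i^\circ$. These kernels do not involve $S^{<l}$. Averaging over $S^l$ and using the convexity of divergence, we get

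$$I(S^{<l};Y^l\mid O,Y^{<l})\le\Delta_l. \tag{5}$$

Now append $Y^{>l}$ to the last round. Let the last kernel draw it from its conditional law given $(O_l,Y^l)$. This is post-processing, so the kernel stays $\epsilon$-DP. The defect increases by $I(S^l;Y^{>l}\mid O_l,Y^l)$. By the chain rule and (5), these increases sum to

$$\sum_l\sum_{l'>l}I(S^l;Y^{l'}\mid O,S^{<l},Y^{<l'})=\sum_{l'}I(S^{<l'};Y^{l'}\mid O,Y^{<l'})\le\sum_{l'}\Delta_{l'} .$$

The extended transcript determines the adversary's view. By Lemma 6, the defects of all groups in all $d$ classes sum to at most $2dtkm\epsilon$. There are at least $t/w$ groups, so the mean defect is at most $2d\Lambda N$. Including the index of the chosen group in round 0 finishes the proof. $\blacksquare$

For the lower bound, a hint must be sent through mechanisms that satisfy Assumption 2. We do this by guessing the noise. One correct guess buys the next guess, with some bits to spare.

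**Lemma 8.** *Let $k\ge2$, $\epsilon\le1$, $W=(k-1)\lfloor m/2\rfloor$ and $L=\lfloor\epsilon W/2\rfloor-1\ge1$. Let $Z$ be uniform on $\{0,1\}^{k-1}$. Let $h_i\in\{0,1\}^L$ be any function of $Y_0$ and the ordinary rows of $X_i$. There are adaptive mechanisms satisfying Assumption 2 that output $h_i$ with probability tending to 1 as $i\to\infty$. Their kernels $K_i$ do not depend on the ordinary rows.*

*Proof.* Pair up the rows of $H_i$, and XOR the $Z$-parts within each pair. This gives a uniform $W$-bit *key* of block $i$, made of $k-1$ layers, one for each coordinate of $Z$. Let $u_i\in\{0,1\}^W$ list layer $a$ of the key of block $i+a$, for $a=1,\dots,k-1$. Each row affects at most one bit of $u_i$.

Let $Q_i$ be the law of $(\hat u,\hat h)$, where $\hat u$ is bitwise randomized response on $u_i$ and $\hat h$ is an independent uniform $L$-bit string. For $\epsilon\le1$, we have $2e^\epsilon/(1+e^\epsilon)\ge2^{\epsilon/2}$. Hence

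$$Q_i(u_i,h_i)\ge2^{-W+\epsilon W/2-L}\ge2\cdot2^{-W}. \tag{6}$$

The analyst assembles a guess for the key of block $i$ from the previous $k-1$ values of $\hat u$, using a default guess at the start. If the guess is right, $M_i$ outputs $(u_i,h_i)$. Otherwise $M_i$ samples from

$$\frac{Q_i-2^{-W}\mathbf 1_{(u_i,h_i)}}{1-2^{-W}},$$

which is a distribution by (6). For every fixed guess, averaging over $H_i$ gives exactly $Q_i$. This kernel is $\epsilon$-DP and ignores the ordinary rows.

By (6), each step outputs $(u_i,h_i)$ with probability at least $2^{-W}$, whatever the data and the past. So, with probability tending to 1, some $k-1$ consecutive outputs before step $i$ are correct. Once that happens, the next guess is right, and by induction every later output is correct. $\blacksquare$

A key stays uniform given any single row, so these mechanisms also protect each row of $H_i$ when the rest of $H_i$ is hidden. Yet $h_i$ can contain the secret of any chosen ordinary row. So Assumption 2 cannot give a guarantee for every individual row over all horizons.

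**Theorem 3.** *Under Assumptions 1 and 2, with $\Lambda=k\epsilon m/(b-m)$, the following hold.*

*(a) For every adaptive analyst and every $t$, the leakage is at most $128\,\Psi_k(\Lambda)$.*

*(b) Let $k\ge2$, $\epsilon\le1$ and $C\epsilon^{-1}\ln(2k/\epsilon)\le m<b$. For some row distribution and some $t$, an adaptive analyst using only deterministic mechanisms obtains leakage $\Omega(\Psi_k(\Lambda))$.*

*(c) If $2k\Lambda<1$, then for every analyst and every $t$, the average region shifted by $5k/\sqrt{\ln(1/(2k\Lambda))}$ in both coordinates lies in $R_k(\epsilon)$. For fixed $k$ and $\epsilon$, the worst-case average region therefore has the same lower boundary as $R_k(\epsilon)$ in the limit $m/b\to0$.*

*Proof.* (a) Apply Lemma 7 with $(w,d)=(k,2)$, and then Theorem 2. Padding at most doubles the number of rows. So the leakage is at most $32\,\Psi_{2k}(4\Lambda)\le128\,\Psi_k(\Lambda)$.

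(b) Take $L$ as in Lemma 8. The bound on $m$ makes $L=\Theta(k\epsilon m)$ and makes $L$ large enough for Lemma 5. For each block that is present for $k$ full steps, run the protocol of Lemma 5 on its $N=b-m$ ordinary secrets, one round per step. Deliver the hint of the newest block by Lemma 8, with independent coins.

After averaging over $H_i$, each row of the window affects only one of the independent parts of the output, and that part is $\epsilon$-DP. So Assumption 2 holds. The probability of a wrong hint tends to 0 along the stream. Thus the joint law of a block's secrets and transcript tends to the law in Lemma 5. For large $t$, the leakage is $\Omega(\Psi_k(L/N))=\Omega(\Psi_k(\Lambda))$.

To make the mechanisms deterministic, run this construction with $\epsilon/2$ and fix $t$. Add a long uniform string to $Z$, and let $M_i$ take its coins from the XOR of these strings in the first two rows of $H_i$. Long enough strings realize every output probability within a factor arbitrarily close to 1. Then Assumption 2 holds with $\epsilon$, and the leakage changes by arbitrarily little.

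(c) Apply Lemma 7 with $(w,d)=(1,k)$, and then Theorem 1. Conversely, randomized response on every ordinary secret of every window satisfies Assumption 2, and it approaches the boundary of $R_k(\epsilon)$ as $t\to\infty$. $\blacksquare$

Enough fresh rows therefore restore the optimal DP region for the average row, but the price is high. The argument of the logarithm in $\Psi_k$ is $2+k\epsilon(b-m)/m$. Under the conditions of (b), when $k\epsilon^2$ is small, a worst-case leakage of $O(k\epsilon^2)$ requires $b/m$ to be exponential in $k$.

The lower bound is information-theoretic: its mechanisms are not efficient, and its horizon is exponentially long. We have not determined the optimal $(\epsilon,\delta)$ trade-off for a fixed ratio $m/b$.

## References

[1] *Composition Theorem for streaming CW-privacy.* Manuscript.

[2] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. FOCS 2013.

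[3] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[4] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[5] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.

[7] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

[8] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

[9] D. Breutigam, R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[10] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

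[11] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[12] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.

[13] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
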